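# Optimal stability of fixed and two-step schemes for recovering real signals in a union of cones from magnitude measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Han recover a signal in a detectable union of $L$ pointed cones in $\mathbb R^n$ from at most $n+L-1$ magnitudes by first detecting its cone. We determine how stable such recovery can be. Consider $n+s$ measurement vectors with upper frame bound one, where $1\le s\le c_0n$ for an absolute constant $c_0$, and take the worst case over cones of aperture at most $\tau$, $\tau\ge2$. For one cone, the optimal amplification of $\ell_2$ noise by fixed vectors has order $\tau\min\{\sqrt n,(n/s)\sqrt{\log(n/s)}\}$. For detectable unions of at most $L$ cones, with $3\le L\le c_0s/\log(n/s)$, it has order $\tau(n/s)^2$. Two-step schemes whose first step uses at most $n/2$ measurements restore exactly the one-cone order. Convex decoders attain these bounds. For bounded $\tau$, further adaptivity gains at most a factor $O(\log^{3/2}n)$. We also determine, up to $\varepsilon n$ and a factor two in the thickening, how many fixed measurements give dimension-free stability on an arbitrary thickened union of cones.

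## I. Introduction

Real phase retrieval asks for a signal $x\in\mathbb R^n$, up to sign, given the noisy magnitudes
$$y_i=|\langle x,f_i\rangle|+\eta_i,\qquad i=1,\dots,m. \tag{1}$$
Problems of this kind arise in crystallography, optics and audio processing. Without prior information, $2n-1$ fixed vectors are needed even when there is no noise [2].

Structured signals can be acquired in stages. Xampling [3] first locates a signal within a union of subspaces and then reconstructs it. Li and Han [1] carried this idea over to magnitude measurements on a union of cones (UoC). They detect the cone and then add a large anchor vector to each measurement vector, which makes the magnitudes linear. The large anchor amplifies noise. This paper determines how much amplification is unavoidable, with and without detection.

### A. Notation and definitions

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Absolute values act coordinatewise, $v_S$ is the restriction of $v$ to $S$, and $P_H$ is the orthogonal projection onto $H$. We put $\operatorname{dist}(x,x')=\min\{\|x-x'\|,\|x+x'\|\}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

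A cone has *aperture at most $\tau$* if there is a unit vector $p$, its *anchor*, such that $\|P_{p^\perp}x\|\le\tau\langle x,p\rangle$ on the cone. For finitely generated cones, finite aperture is the overlap property of [1]. For a nonzero subspace $H$ define
$$K(H,\tau)=\{x:\|P_{H^\perp}x\|\le\tau\|P_Hx\|\}.$$
A union of $L$ cones of aperture at most $\tau$ lies in $K(H,\tau)$, where $H$ is the span of the anchors and $\dim H\le L$.

We call a UoC *detectable* if it meets the criterion of [1]: for each pair of its cones, some linear functional is positive on the generators of one and zero on those of the other.

**Definition I.1.** A *scheme* chooses each $f_i$ as a Borel function of $y_1,\dots,y_{i-1}$ and outputs an estimate $\hat x(y)$. The matrix $F=F(y)$ with rows $f_i^T$ must satisfy $\|F\|\le1$ for every $y$. Its *amplification* on $K$ is the least $\kappa$ such that
$$\operatorname{dist}(\hat x,x)\le\kappa\|\eta\|\qquad\text{for all }x\in K,\ \eta\in\mathbb R^m.$$
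The scheme is *fixed* if $F$ does not depend on $y$. It is *two-step* if its first $m_1\le n/2$ vectors are fixed and the others depend only on $y_1,\dots,y_{m_1}$. The infima of $\kappa$ over fixed, two-step and all schemes are denoted $\kappa_{\rm fix}(K,m)$, $\kappa_{\rm two}(K,m)$ and $\kappa_{\rm ad}(K,m)$.

Every $y$ is a possible record of every signal. Amplification at most $\kappa$ therefore implies
$$\operatorname{dist}(x,x')\le\kappa\big(\||Fx|-y\|+\||Fx'|-y\|\big),\qquad x,x'\in K,\quad F=F(y). \tag{2}$$
For fixed $F$ with lower Lipschitz bound $\alpha$ on a closed $K$, the best amplification lies between $1/\alpha$ and $2/\alpha$. The upper bound comes from nearest-point decoding. Thus $\kappa$ extends the usual condition number.

### B. Goals, schemes and the problem

Li and Han ask which unions of cones allow fewer measurements, and what detection contributes. With noise, these questions take the following form.

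**Problem I.2.** Which UoCs admit dimension-free stability with fewer than $2n-1$ measurements? What is the least amplification with $n+s$ measurements? Does detection improve it, and would further steps help?

### C. Existing results and contributions

*1) Cost of measurements.* The scheme of [1] uses $L-1+\Gamma$ measurements for $L$ detectable pointed cones of rank at most $\Gamma$. With a known reference but no bound on the signal, $2n$ measurements are needed [4]. Eldar and Mendelson [5] prove stability on general sets, but for a set with interior their count is an unspecified multiple of $n$. Adaptive counts for noiseless complex signals appear in [6]. Theorem II.1 identifies the excess over $n$, for any thickened UoC, as the dimension of an anchor subspace.

*2) Stability.* On all of $\mathbb R^n$, stability is governed by the singular values of row submatrices [7], [8]. At $m=2n-1$, Gaussian frames are exponentially unstable [9], [10]. Below that count, [1] gives an error estimate that depends on the chosen anchor weights, with no lower bound. We obtain matching bounds. Put
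$$\Lambda(n,s)=\min\Big\{\sqrt n,\ \frac ns\sqrt{\log\frac ns}\Big\}.$$
For $\tau\ge1$ and $1\le s\le c_0n$, Theorem II.3 gives the following orders on $K(H,\tau)$.

| Anchor dimension $r=\dim H$ | Scheme | Optimal amplification |
|---|---|---|
| $r=1$ | fixed | $\tau\Lambda(n,s)$ |
| $2\le r\le c_0s/\log(n/s)$ | fixed | $\tau(n/s)^2$ |
| $r\le c_0s$ | two-step | $\tau\Lambda(n,s)$ |

So detection replaces a quadratic dependence on $n/s$ by an almost linear one. For bounded $\tau$, Theorem II.5 shows that two steps are optimal among all adaptive schemes up to logarithms.

*3) Computational complexity.* Our decoders solve a bounded number of convex programs of polynomial size. They do not have the FFT speed of [1], and the vectors come from a random construction. They use $\ell_1$ error correction [11], weighted sparsity [12], and the composition of a phase retrieval frame with a compressive matrix [13]. The lower bounds use restricted invertibility [14], [15] and the packing argument for Gelfand widths [16].

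## II. Fixed and two-step schemes for signals in a union of cones

### A. Detection

We first show that an anchor subspace is necessary for saving fixed measurements. For a UoC $K\ne\{0\}$ with any number of cones and $0<\delta\le1$, put
$$K^\delta=\{x':\|x'-x\|<\delta\|x\|\text{ for some }x\in K\},$$
$$r_\delta(K)=\min\{\dim H:\|P_Hx\|\ge\delta\|x\|\text{ for all }x\in K\}.$$

**Theorem II.1.** (i) If $m$ fixed magnitudes determine every signal in $K^\delta$ up to sign, then $m\ge n+r_\delta(K)-1$.

(ii) If $0<\varepsilon\le1$ and $m=n+r_\delta(K)+2\lceil\varepsilon n\rceil$, then $\kappa_{\rm fix}(K^{\delta/2},m)\le\exp(C/\varepsilon)/\delta$.

*Proof.* See Subsection V-A. □

The bound in (i) is $2n-1$ for the whole space, and $n$ for one pointed cone when $\delta$ is small.

### B. Remarks on the union of cones

**Remark II.2.** The following detectable UoC will be extremal. Let $\tau\ge2$ and $Z=\{e_1,e_2,e_3\}^\perp$. Choose a polytope in $Z$ lying between the centered balls of radii $\tau/4$ and $\tau/2$, and let $V$ be its vertex set. With indices modulo 3, put
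$$K_l=\operatorname{cone}\{e_l\pm e_{l+1}+z:z\in V\},\qquad K_*=K_1\cup K_2\cup K_3.$$
Each $K_l$ has aperture at most $\sqrt{1+\tau^2/4}\le\tau$. The functional $\langle\cdot,e_l\rangle$ is positive on the generators of $K_l$ and zero on those of $K_{l+1}$. Hence $K_*$ is detectable.

Our lower bounds concern such nearly round cones. Particular cones with few generators may allow better designs.

### C. Recovery

**Theorem II.3.** There is an absolute constant $c_0>0$ with the following property. Let $\tau\ge1$, $1\le s\le c_0n$, $K=K(H,\tau)$ and $r=\dim H$.

(i) If $r=1$, then $\kappa_{\rm fix}(K,n+s)\asymp\tau\Lambda(n,s)$.

(ii) If $2\le r\le c_0s/\log(n/s)$, then $\kappa_{\rm fix}(K,n+s)\asymp\tau(n/s)^2$.

(iii) If $r\le c_0s$, then $\kappa_{\rm two}(K,n+s)\asymp\tau\Lambda(n,s)$.

*Proof.* The upper bounds are in Section III and the lower bounds in Section IV. □

**Corollary II.4.** Let $\tau\ge2$, $1\le s\le c_0n$ and $3\le L\le c_0s/\log(n/s)$. Every union $K$ of at most $L$ cones of aperture at most $\tau$ satisfies
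$$\kappa_{\rm fix}(K,n+s)\le C\tau(n/s)^2,\qquad\kappa_{\rm two}(K,n+s)\le C\tau\Lambda(n,s).$$
The detectable union $K_*$ attains both orders.

*Proof.* Apply Theorem II.3 to the span of the anchors. The lower bounds for $K_*$ are in Subsection IV-C. □

**Theorem II.5.** Let $n\ge2$ and $1\le s\le n$. Suppose a UoC $K$ contains $\{p+z:z\perp p,\ \|z\|\le1\}$ for some unit vector $p$. Then
$$\kappa_{\rm ad}(K,n+s)\ge c\,\frac{\min\{\sqrt n,\,n/s\}}{\log n}.$$

*Proof.* See Subsection V-B. □

## III. Proof of the upper bounds, design of the measurement vectors, and the recovery formula

We use an anchor that is too weak to fix every sign. The extra measurements then correct the signs that it gets wrong.

### A. Two auxiliary lemmas

**Lemma III.1.** There is an absolute integer $C_0$ such that, for every $k$, some fixed scheme $G\in\mathbb R^{C_0k\times k}$ has amplification at most $C$ on $\mathbb R^k$. Its decoder solves one semidefinite program and extracts a leading eigenvector.

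*Proof.* We use the uniform PhaseLift theorem of Candès and Li [17, Theorem 1.3]. After rescaling a Gaussian matrix, it provides $G$ with $\|G\|\le1$ such that, for all $u$ and $b$, a minimizer $X\succeq0$ of $\|\operatorname{diag}(GXG^T)-b\|_1$ obeys
$$\|X-uu^T\|_F\le C\|b-|Gu|^2\|_1.$$
Take $b_i=y_i^2$, where $y=|Gu|+\eta$. The right side is at most $C\|\eta\|(2\|u\|+\|\eta\|)$. Replacing $X$ by its best rank-one approximation $\hat u\hat u^T$ at most doubles the error. With $D=\operatorname{dist}(\hat u,u)$,
$$\sqrt2\,\|\hat u\hat u^T-uu^T\|_F\ge\|\hat u-u\|\|\hat u+u\|\ge D\max\{D,\|u\|\}.$$
Hence $D\le C\|\eta\|$. □

For $a,w\in\mathbb R^N$, write $\|w\|_a=\sum_i|a_i||w_i|$.

**Lemma III.2.** Let $q_0\le q\le N$, where $q_0$ is a large absolute constant. Suppose that $r=1$ or $r\log(\mathrm eN/q)\le cq$, with $c$ small. There are $R\in\mathbb R^{N\times r}$ and $\Phi\in\mathbb R^{q\times N}$ of norm at most one such that
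$$\|w\|\le A\|w\|_{R\xi}+B\|\Phi w\|\qquad\text{for all }w\text{ and all unit }\xi. \tag{3}$$
Here $B=12\sqrt{N/q}$, $A\ge1$, and
$$A\asymp\sqrt{(N/q)\log(\mathrm eN/q)}\ \text{ if }r=1,\qquad A\asymp(N/q)^{3/2}\ \text{ if }r\ge2.$$

*Proof.* We first find $R$ and $t$ such that, with $A=16t/\sqrt q$,
$$\sum_i\exp(-t^2a_i^2/2)\le q/64 \tag{4}$$
for every $a=R\xi'$ with $\xi'$ in a $1/A$-net of the unit sphere.

For $r=1$, take $R=N^{-1/2}(1,\dots,1)^T$ and $t^2=2N\log(64N/q)$.

For $r\ge2$, give $R$ independent $\mathcal N(0,1/(9N))$ entries and take $t=384N^{3/2}/q$. Then $\|R\|\le1$ except with probability $\exp(-N/2)$. For fixed $\xi'$, the terms in (4) are independent, lie in $[0,1]$, and have mean $(1+t^2/(9N))^{-1/2}\le q/(128N)$. By Chernoff's bound, (4) fails with probability at most $\exp(-q/384)$. The net can be chosen with at most $(3A)^r\le\exp(q/1000)$ points. A suitable $R$ therefore exists.

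For each such $a$, let $T_a=\{w:\|w\|=1,\ \|w\|_a\le2/A\}$. We bound its Gaussian width by soft thresholding, as in [18]. For a standard Gaussian vector $g$ and $w\in T_a$,
$$\langle g,w\rangle\le2t/A+\|(|g|-t|a|)_+\|.$$
Since $\mathbb E(|g_i|-b)_+^2\le\exp(-b^2/2)$ for $b\ge0$, (4) gives $\mathbb E\sup_{T_a}\langle g,w\rangle\le\sqrt q/4$.

Gordon's theorem [19] states that a standard Gaussian $q\times N$ matrix $\Psi$ satisfies
$$\inf_{T_a}\|\Psi w\|\ge\sqrt{q-1}-\mathbb E\sup_{T_a}\langle g,w\rangle-u$$
except with probability $\exp(-u^2/2)$. Take $u=\sqrt q/4$ and a union bound over the net. We obtain $\Psi$ with $\|\Psi\|\le3\sqrt N$ and $\|\Psi w\|\ge\sqrt q/4$ on every $T_a$. Set $\Phi=\Psi/(3\sqrt N)$.

Finally, let $w,\xi$ be unit vectors with $A\|w\|_{R\xi}<1$. By Cauchy–Schwarz, $w\in T_{R\xi'}$ for the net point $\xi'$ nearest to $\xi$. Hence $B\|\Phi w\|\ge1$, which proves (3). □

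### B. Design of the measurement vectors

Write $x=(\xi,z)\in H\oplus H^\perp$, so that $\|z\|\le\tau\|\xi\|$. Put $N=n-r$ and $q=\lfloor s/(2C_0)\rfloor$, and assume for now that $q\ge q_0$. This holds in case (ii) when $c_0$ is small.

Take $R,\Phi$ from Lemma III.2, take $G$ from Lemma III.1 in dimension $r+q$, and set $\lambda=8\tau A$. Measure
$$y'=|G(\lambda\xi,\Phi z)|+\eta',\qquad y''=|\lambda R\xi+z|+\eta''. \tag{5}$$
This uses $N+C_0(r+q)\le n+s$ vectors. Their matrix has norm at most $3\lambda$, so normalizing it multiplies the amplification by at most $3\lambda$.

### C. Recovery formula

**P1.** Decode $y'$ by Lemma III.1 to get $(\hat u,\hat b)$. Put $a=R\hat u$ and $\rho=\|\hat u\|/A$. If $\rho=0$, output $0$.

**P2.** Put $\tilde z_i=\operatorname{sgn}(a_i)y_i''-a_i$, with $\operatorname{sgn}0=1$.

**P3.** Find a minimizer $\hat w$ of the convex function
$$v\longmapsto\|v\|_a+\rho B\|\Phi v-(\Phi\tilde z-\hat b)\|.$$
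It exists by (3).

**P4.** Output $(\hat u/\lambda,\hat z)$, where $\hat z$ is the projection of $\tilde z-\hat w$ onto the centered ball of radius $\rho/4$.

### D. Stability of the recovery formula

After replacing $x$ by $-x$ if necessary, Lemma III.1 gives
$$\|\hat u-\lambda\xi\|,\ \|\hat b-\Phi z\|,\ \|\eta\|\ \le\ E:=C\|\eta\|.$$
In particular, the error in $\xi$ is at most $E$.

Suppose first that $\|z\|>\rho/4$. Then
$$\|z\|\le\frac{\|\lambda\xi\|}{8A}\le\frac\rho8+\frac E8\le\frac{\|z\|}2+\frac E8.$$
Hence $\|\hat z-z\|\le2\|z\|\le E$.

Now suppose $\|z\|\le\rho/4$. We may assume $\rho>0$. Define
$$w=\operatorname{sgn}(a)|a+z|-(a+z).$$
This vector is supported on $S=\{i:|z_i|>|a_i|\}$, and $\|a_S\|\le\|z\|\le\rho/4$. Moreover,
$$\|\tilde z-z-w\|\le2E,\qquad\|\Phi w-(\Phi\tilde z-\hat b)\|\le3E.$$
Put $h=\hat w-w$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\hat w\|_a\ge\|w\|_a+\|h\|_a-2\|a_S\|\|h\|.$$
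Using (3), and then comparing the values in P3 at $\hat w$ and $w$, we get
$$\rho\|h\|\le\|h\|_a+\rho B\|\Phi h\|\le\tfrac12\rho\|h\|+6\rho BE.$$
Thus $\|h\|\le12BE$. The projection in P4 does not increase the distance to $z$, so $\|\hat z-z\|\le14BE$.

After normalization the amplification is at most $C\tau AB$. This is at most $C\tau(n/s)^2$ for $r\ge2$, and at most $C\tau(n/s)\sqrt{\log(n/s)}$ for $r=1$.

For $r=1$ we can also use an anchor that fixes every sign, as in [1]. Assume $\xi\ge0$ and measure the $n$ nonnegative quantities $\tau\sqrt N\xi$ and $\tau\xi+z_i$. Linear inversion has error at most $3\|\eta\|$, and the matrix has norm at most $3\tau\sqrt N$. The amplification is therefore at most $9\tau\sqrt n$. This also covers $q<q_0$, where $\Lambda(n,s)\asymp\sqrt n$. The upper bounds in (i) and (ii) follow.

### E. The two-step scheme

For detection, apply Lemma III.1 on $H$, using $C_0r\le s/2$ vectors. Up to the sign of $x$, it gives $\|\hat\xi-\xi\|\le E=C\|\eta\|$. Put $p=\hat\xi/\|\hat\xi\|$, or any unit vector if $\hat\xi=0$.

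For recovery, run the scheme of (i) for $K(\mathbb Rp,4\tau)$ with $n+\lfloor s/2\rfloor$ vectors. Project its output onto the centered ball of radius $4\tau\|\hat\xi\|$. Scale both blocks of vectors by $1/\sqrt2$.

Always $\|x\|\le2\tau\|\xi\|$. If $\|\xi\|\ge2E$, then $\langle x,p\rangle$ and $\|\hat\xi\|$ are both at least $\|\xi\|/2$. So $x$ lies in $K(\mathbb Rp,4\tau)$ and in the ball, and the error is at most $C\tau\Lambda(n,s)\|\eta\|$. If $\|\xi\|<2E$, the signal and the output both have norm at most $12\tau E$. This proves the upper bound in (iii). ∎

## IV. Proof of the lower bounds

Near a signal at which some measurements vanish, the remaining ones must be well conditioned by themselves. For a single vanishing row, this forces the row to have a large gain. But rows with a large gain can be made to vanish together, and too many zeros destroy injectivity.

### A. Erasable sets

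Fix $W\in\mathbb R^{m\times N}$ and $\alpha,\tau>0$, and put $d=m-N$. A set $S$ of rows is *erasable* for $\mu\in\mathbb R^m$ if $(\mu+Wz)_S=0$ for some $\|z\|<\tau$. The vector $\mu$ is *admissible* if every erasable $S$ satisfies
$$\|(Wh)_{S^c}\|\ge\alpha\|h\|\qquad\text{for all }h.$$

**Proposition IV.1.** Let $1\le d\le c_1m$, where $c_1$ is a small absolute constant.

(a) If some $\mu$ with $\|\mu\|\le1$ is admissible, then $\tau\Lambda(m,d)\le C/\alpha$.

(b) Let $r\in\{2,3\}$, and let $\mu^1,\dots,\mu^r$ have norm at most one. If $\mu^l+t\mu^{l+1}$ is admissible for all $l$ modulo $r$ and all $|t|\le1$, then $\tau(m/d)^2\le C/\alpha$.

We collect the tools common to both parts. Taking $S=\emptyset$ shows that all singular values of $W$ are at least $\alpha$. Let $W^\dagger$ be the pseudoinverse, and let $Q=I-WW^\dagger$, a projection of rank $d$.

Let $v$ be supported on a set that is erasable for an admissible vector. Taking $h=W^\dagger v$, so that $Wh=v-Qv$, gives
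$$\alpha\|W^\dagger v\|\le\|Qv\|. \tag{6}$$
In particular, *such a set has at most $d$ elements*. A larger one would support a nonzero $v$ with $Qv=0$.

Call row $i$ *good* if $Q_{ii}\le4d/m$ and the $i$th coordinate of $\mu$, or of every $\mu^l$, has modulus at most $4/\sqrt m$. At least $m/2$ rows are good.

Let $\Pi_g^+$ and $\Pi_g^-$ project onto the spans of the left singular vectors of $W$ with singular values in $[g,\infty)$ and $(0,g]$, respectively. For a good row, $Q_{ii}\le1/2$. Taking a median gives a *gain* $g_i>0$ with
$$\|\Pi^+_{g_i}e_i\|\ge\tfrac12,\qquad\|\Pi^-_{g_i}e_i\|\ge\tfrac12.$$
Always $\|W^\dagger v\|\ge\|\Pi_g^-v\|/g$. Hence (6) shows that a good row with $\{i\}$ erasable satisfies
$$g_i\ge g_*:=\frac\alpha4\sqrt{\frac md}. \tag{7}$$

Say that a projection $\Pi$ is *bounded below on $S$* if $\|\Pi v\|\ge\|v\|/4$ for all $v$ supported on $S$. If $\Pi_g^+$ has this property, the row submatrix $W_S$ has a right inverse of norm at most $4/g$. Consequently,
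$$\Pi_g^+\text{ bounded below on }S\ \text{ and }\ \|\mu_S\|<g\tau/4\quad\Longrightarrow\quad S\text{ is erasable for }\mu. \tag{8}$$

We use two published results.

- *Restricted invertibility* ([14], in the form of [15] with parameter $1/2$). If $\Pi$ is an orthogonal projection and $\|\Pi e_i\|\ge1/2$ for all $i\in T$, then $\Pi$ is bounded below on a subset of $T$ of size at least $\lfloor|T|/16\rfloor$.
- *Packing* [16, Lemma 2.3]. For $k<M$, an $M$-element set has at least $(M/(4k))^{k/2}$ subsets of size $k$ whose pairwise intersections have fewer than $k/2$ elements.

### B. Proof of Proposition IV.1

*Part (b).* For each row $i$, some $l$ satisfies $|\mu_i^l|\le|\mu_i^{l+1}|$. Hence $\mu_i^l+t_i\mu_i^{l+1}=0$ for some $t_i\in[-1,1]$. So every singleton is erasable for an admissible vector, and (7) holds for all good rows.

At least $m/6$ good rows share the same $l$. Divide $[-1,1]$ into $\lfloor m/(96(d+1))\rfloor$ equal intervals. One interval contains $t_i$ for at least $16(d+1)$ of these rows. Let $t$ be its midpoint and put $\mu=\mu^l+t\mu^{l+1}$. On these rows,
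$$|\mu_i|=|t-t_i||\mu_i^{l+1}|\le Cd/m^{3/2}.$$
Restricted invertibility selects a set $S$ of $d+1$ of them on which $\Pi_{g_*}^+$ is bounded below. This set is too large to be erasable, so (8) gives
$$g_*\tau/4\le\|\mu_S\|\le C(d/m)^{3/2}.$$
By the definition of $g_*$, we get $\alpha\tau\le C(d/m)^2$.

*Part (a).* Put $\ell=\log(m/d)$. We must show that
$$\alpha\tau\le C\max\{m^{-1/2},\ d/(m\sqrt\ell)\}. \tag{9}$$
If some good row $i$ is not erasable, then $\tau\|W^Te_i\|\le|\mu_i|\le4/\sqrt m$. Since $\|W^Te_i\|\ge\alpha\sqrt{1-Q_{ii}}\ge\alpha/2$, (9) follows. We may therefore assume (7) for all good rows.

Define $k(g)=g^2\tau^2m/300$. By (8), any set of at most $k(g)$ good rows on which $\Pi_g^+$ is bounded below is erasable. Since
$$k(g_*)=\frac{\alpha^2\tau^2m^2}{4800\,d},$$
(9) holds if $k(g_*)\le\max\{2,d/\ell\}$. Assume the contrary.

Fewer than $16(d+1)$ good rows have $k(g_i)\ge d+1$. Otherwise restricted invertibility would give an erasable set of size $d+1$. So at least $m/4$ good rows satisfy
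$$d/\ell\le k(g_*)\le k(g_i)<d+1.$$
Their gains occupy at most $\ell$ of the intervals $[2^jg_*,2^{j+1}g_*)$. Hence there is a $g$ with $2\le k(g)<d+1$ such that at least $m/(4\ell)$ good rows have $g\le g_i\le2g$.

Apply restricted invertibility twice. We obtain a set $T$ of at least $cm/\ell$ good rows on which both $\Pi_g^+$ and $\Pi_{2g}^-$ are bounded below.

Put $k=\lfloor k(g)/2\rfloor$, so that $1\le k\le d$ and $k(g)\le4k$. For small $c_1$ we have $|T|/(4k)\ge\exp(\ell/2)$. The packing result then gives $M\ge\exp(k\ell/4)$ subsets $S\subset T$ of size $k$. By averaging over signs, each $S$ carries a sign vector $v^S$ with
$$\|Qv^S\|^2\le\sum_{i\in S}Q_{ii}\le4kd/m.$$

By comparison of volumes, among $M\ge2$ points in a $d$-dimensional ball of radius $b$, two are within distance $4bM^{-1/d}$. So some difference $v=v^S-v^{S'}$ satisfies
$$\|v\|\ge\sqrt k,\qquad\|Qv\|\le8\sqrt{kd/m}\,\exp(-k\ell/(4d)).$$
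The support of $v$ has at most $2k\le k(g)$ elements, so it is erasable. Also $\|W^\dagger v\|\ge\|v\|/(8g)$. From (6) and $g\tau\le35\sqrt{k/m}$ we conclude that
$$\alpha\tau\le C\frac{\sqrt{kd}}m\exp(-k\ell/(4d))\le\frac{Cd}{m\sqrt\ell}.$$
The last step uses $\sqrt u\exp(-u/4)\le1$. □

### C. Application to the cones

Suppose $K$ contains the slice $\{\xi+z:z\in Z,\ \|z\|<\tau\}$, where $Z$ is a subspace and $0\ne\xi\perp Z$. Let a fixed scheme $F$ have amplification $\kappa$ on $K$. We claim that $\mu=F\xi$ is admissible for $W=F|_Z$ and $\alpha=1/\kappa$.

Indeed, suppose $(\mu+Wz)_S=0$, and put $x_\pm=\xi+z\pm th$ for $h\in Z$ and small $t>0$. Then $\operatorname{dist}(x_+,x_-)=2t\|h\|$. Their magnitudes agree on $S$ and differ by at most $2t|(Wh)_i|$ elsewhere. The claim follows from (2) with $y=|Fx_+|$.

For Theorem II.3(i), apply part (a) to a unit vector $\xi=p\in H$ and $Z=p^\perp$. Here $d=s+1$.

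For (ii), choose orthonormal $p_1,p_2\in H$. Apply part (b) with $Z=\{p_1,p_2\}^\perp$, $\mu^l=Fp_l$ and $d=s+2$.

For (iii), choose $Z\subset p^\perp$ of dimension $n-1-m_1$, orthogonal to the first-step vectors. The noiseless first-step outcomes are constant on the slice through $p$, so all its signals lead to the same second-step matrix. The argument above applies to that matrix. It has $n+s-m_1\asymp n$ rows and $d=s+1$, so part (a) gives the bound.

For $K_*$, use the slices through $e_l+te_{l+1}$ with $Z=\{e_1,e_2,e_3\}^\perp$ and radius $\tau/4$. The last two arguments apply with $d=s+3$. This completes the proofs of Theorem II.3 and Corollary II.4. ∎

## V. Appendix

### A. Proof of Theorem II.1

*(i)* Let $H$ be the span of the first $\max\{m-n+1,0\}$ vectors. Some $h\ne0$ is orthogonal to all the remaining ones. Suppose $x'\in K^\delta\cap H^\perp$. Since $K^\delta$ is open and omits $0$, for small $t>0$ the signals $x'\pm th$ are inequivalent points of $K^\delta$ with equal magnitudes.

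Hence $H^\perp$ misses $K^\delta$. This means that $\|P_Hx\|\ge\delta\|x\|$ on $K$, so $1\le r_\delta(K)\le m-n+1$.

*(ii)* Choose $H$ attaining $r=r_\delta(K)$. Then $K^{\delta/2}\subset K(H,\tau)$ with $\tau=3/\delta$. Put $t=\lceil\varepsilon n\rceil$, so that $m=n+r+2t\le4n$. Let $G$ be an $m\times n$ matrix with independent $\mathcal N(0,1/(16n))$ entries. Then $\|G\|\le1$ with probability at least $1/3$.

For a fixed unit vector $v$, bounding the Gaussian density gives $\mathbb P(\|G_Sv\|\le2\beta)\le C^n\beta^{|S|}$. Take a union bound over the sets $S$ and over $\beta$-nets of the unit spheres of $\mathbb R^n$ and $H$. Outside an event of probability $C^n\beta^t$, the bound $\|G\|\le1$ implies
$$\sigma_{\min}(G_S)\ge\beta\quad(|S|\ge n+t),\qquad\sigma_{\min}(G_S|_H)\ge\beta\quad(|S|\ge r+t).$$
So such a $G$ exists with $\beta=\exp(-C/\varepsilon)$. Set $F=G(\lambda P_H+P_{H^\perp})$, where $\lambda=4\tau/\beta$.

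Given $x,x'\in K(H,\tau)$, choose their signs so that $\langle P_Hx,P_Hx'\rangle\ge0$. Put $u=x+x'$ and $v=x-x'$. Then $\|P_{H^\perp}u\|\le\sqrt2\tau\|P_Hu\|$. As in [7], [8], there is a set $S$ with
$$\||Fx|-|Fx'|\|^2=\|F_Su\|^2+\|F_{S^c}v\|^2.$$
If $|S|\ge r+t$, then $\|F_Su\|\ge(4-\sqrt2)\tau\|P_Hu\|\ge\|u\|$. Otherwise $|S^c|\ge n+t$ and $\|F_{S^c}v\|\ge\beta\|v\|$. Nearest-point decoding for $F/\lambda$ therefore has amplification at most $2\lambda/\beta=24/(\delta\beta^2)$. ∎

### B. Proof of Theorem II.5

We build a random record in which $k$ measurements hide independent signs. A very stable scheme would have to reveal all these signs, but the other measurements cannot carry that much information.

Put $m=n+s$ and $d=s+1$. Taking $y=0$ and $x'=0$ in (2) shows that amplification is always at least one. Suppose that a scheme has amplification at most
$$\kappa=c\min\{\sqrt m,\,m/d\}/\log m$$
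for a sufficiently small $c$. Then $\kappa\ge1$, so $m$ is large and $d\log m\le cm$.

Write $\mu=Fp$ and $W=F|_{p^\perp}$. Both depend on the record $y$. For $\|z\|,\|z'\|\le1$, (2) reads
$$\|z-z'\|\le\kappa\big(\||\mu+Wz|-y\|+\||\mu+Wz'|-y\|\big). \tag{10}$$
Set
$$\nu=m^{-4},\quad\epsilon=m^{-3},\quad\theta=\frac1{10\sqrt m},\quad g^2=\frac m{50\kappa^2d},\quad k=\lceil30d\log m\rceil.$$

*The record.* Let $\mathcal L$ be the lower triangular Cholesky factor of $WW^T+\nu^2I$, with diagonal entries $\gamma_i$. Its $i$th row depends only on the first $i$ measurement vectors, and $\|\mathcal L\|^2\le2$.

Draw a uniform $\sigma\in\{\pm1\}^k$ and a sequence of independent coins with heads probability $\rho=g^2/(10^4+g^2)$. We generate $v=\mu+\mathcal L\omega$ one coordinate at a time and report $y_i=|v_i|$. Thus $v_i=\bar v_i+\gamma_i\omega_i$, where $\bar v_i$ is determined by the past.

If $\gamma_i\ge g$ and fewer than $k$ rows are marked, read the next coin. On heads, *mark* row $i$. If it is the $j$th marked row, choose $\omega_i$ so that $v_i=\epsilon\sigma_j$. For every unmarked row, draw an independent $\omega_i\sim\mathcal N(0,\theta^2)$.

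*Step 1: the record is close to that of a signal.* Each coin is independent of the past. On tails, the conditional mean of $v_i^2$ is at least $\bar v_i^2$. Therefore
$$\mathbb E\sum_{i\text{ marked}}\bar v_i^2\le\frac\rho{1-\rho}\,\mathbb E\|v\|^2\le10^{-4}g^2\big(2+4\,\mathbb E\|\omega\|^2\big).$$
These moments are finite, by induction on $i$. On marked rows $\omega_i^2\le2(\epsilon^2+\bar v_i^2)/g^2$, and $g^2\ge1/(50m)$. Hence
$$\mathbb E\|\omega\|^2\le\tfrac1{100}+100m^{-4}+2\cdot10^{-4}\big(2+4\,\mathbb E\|\omega\|^2\big).$$
It follows that $\mathbb E\|\omega\|^2\le1/40$, so $\|\omega\|\le1/2$ with probability at least $0.9$.

We have $[W,\nu I]=\mathcal LO$ for a matrix $O$ with orthonormal rows. Whenever $\|\omega\|\le1/2$, the vector $O^T\omega$ therefore yields
$$v=\mu+Wz+\eta,\qquad\|z\|\le\tfrac12,\quad\|\eta\|\le\nu/2,\quad\|v\|\le2. \tag{11}$$
Applying (10) to $z'=z+h$ with $\|h\|=1/2$ then gives
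$$\sigma_{\min}(W)\ge1/(2\kappa). \tag{12}$$

*Step 2: all $k$ marks are placed.* Assume (11). Put $Q=I-WW^\dagger$ and $M=(WW^T+Q)^{-1}$. Then
$$M_{ii}=\|W^\dagger e_i\|^2+Q_{ii}\le5\kappa^2.$$

Suppose that $\nu\sqrt m\le|v_i|\le1/(8\kappa)$. The point $z'=z-2v_iW^\dagger e_i$ has norm at most one, and
$$\mu+Wz'=(v-2v_ie_i)-\eta+2v_iQe_i.$$
Since $|v-2v_ie_i|=y$, (10) gives $\|W^\dagger e_i\|\le\kappa\big(\sqrt{Q_{ii}}+1/(2\sqrt m)\big)$. Hence
$$M_{ii}\le\kappa^2(3Q_{ii}+1/m). \tag{13}$$

By the Gaussian density bound, except with probability $10/m$, every unmarked row with $\gamma_i\ge1/m$ has $|v_i|\ge\nu\sqrt m$. Assume this as well.

Let $J$ consist of the rows with $\gamma_i\ge g$ or $|v_i|>1/(8\kappa)$. At most $256\kappa^2$ rows are of the second kind. A row outside $J$ either has $\gamma_i<1/m$ or satisfies (13). Thus
$$\sum_{i\notin J}\gamma_i^2M_{ii}\le5+4dg^2\kappa^2\le m/4.$$
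For $i\in J$ we have $\gamma_i^2M_{ii}\le10\kappa^2\le m/\mathrm e$.

Now $\prod_i\gamma_i^2=\det(WW^T+\nu^2I)\ge\nu^{2d}/\det M$. Hadamard's inequality and $u\le\exp(u-1)$ give
$$m^{-8d}\le\prod_i\gamma_i^2M_{ii}\le m^{|J|}\exp(-3m/4).$$
So the number of rows with $\gamma_i\ge g$ is at least
$$\frac{3m}{4\log m}-8d-256\kappa^2\ge\frac m{2\log m}.$$
In particular $g^2\le2$, so $\rho\ge g^2/(2\cdot10^4)$. For small $c$ this gives $\rho m/(2\log m)\ge2k$. By Chernoff's bound, the first $\lceil m/(2\log m)\rceil$ coins contain $k$ heads with probability at least $0.9$.

Call a run *successful* if $\|\omega\|\le1/2$ and $k$ rows are marked. We have shown that success has probability at least $1/2$. Fix a sequence of coins for which this remains true.

*Step 3: the record cannot reveal $k$ signs.* Define $o\in\mathbb R^m$ by $o_i=v_i$ on unmarked rows, and let $o_i$ be an independent standard normal variable on marked rows. The vector $o$ determines $y$, $F$ and the marks. Together with $\sigma$, it determines $v$ and $\omega$.

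Let $E_\sigma$ be the set of $o$ for which $\sigma$ gives a successful run. These sets are disjoint. Indeed, if $o$ belonged to two of them, (10) and (11) would give $2\epsilon\le\|v-v'\|\le(\kappa+1)\nu$, which is false.

For $\zeta\in\mathbb R^k$, consider the same process with $v_i=\epsilon\zeta_j$ on the $j$th marked row, while still reporting $y_i=\epsilon$ there. For fixed $o$, the vector $\omega=\mathcal L^{-1}(v-\mu)$ is affine in $\zeta$. So $o$ has a density of the form
$$\phi_\zeta(o)=a(o)\exp\big(-\tfrac12\|D(o)\zeta-b(o)\|^2\big).$$
Here $D(o)$ is a submatrix of $(\epsilon/\theta)\mathcal L^{-1}$, padded with zero columns if necessary. On $E_\sigma$, (12) gives
$$\det(I+D^TD)\le(1+100m^3)^d(1+400\kappa^2m^{-5})^m\le m^{4d}.$$

We compare with a Gaussian mixture, a device used in [20]. Let $\phi=\mathbb E\,\phi_\zeta$ for $\zeta\sim\mathcal N(0,I_k)$. This is a probability density. Substitute $\zeta=\sigma+u$ in the integral and average $u$ with $-u$. Since $\cosh\ge1$,
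$$\phi(o)\ge\exp(-k/2)\det(I+D^TD)^{-1/2}\phi_\sigma(o).$$
By disjointness,
$$\frac12\le2^{-k}\sum_\sigma\int_{E_\sigma}\phi_\sigma\le\Big(\frac{\sqrt{\mathrm e}}2\Big)^km^{2d}\le m^{-3d}.$$
This contradiction proves the theorem. ∎
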